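# Mode Collapse via Guidance in Drifting Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting Models implement classifier-free guidance by adding unconditional data to the negative samples. The stated target of this procedure is a linear extrapolation of two distributions, which is usually not a probability distribution. We ask what the zero-loss generators are in that case. For the Gaussian kernel, we show that they have finitely many outputs. Consider a generic Gaussian mixture in $\mathbb R^d$ with enough components, in which the guided class is sufficiently narrow. At every guidance scale $\alpha>1$, every equilibrium is supported on finitely many points. As $\alpha\downarrow1$, the largest number of points is $\Theta\big(\log^d\frac1{\alpha-1}\big)$. The Laplacian kernel behaves differently. On the line it has an equilibrium that keeps a density and adds two atoms. In high dimension it confines every equilibrium to a superexponentially small fraction of the domain.

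## 1 Introduction

A Drifting Model [1] trains a one-step generator by moving its samples along a field. The field attracts samples to the data and repels them from a set of negatives. Without guidance, the negatives are the generated samples, and the data distribution is an equilibrium.

Deng et al. [1, Sec. 3.5] obtain guidance by mixing unconditional data into the negatives. Write $p$ for the class distribution and $u$ for the unconditional one. Matching the negatives to $p$ then asks the generator to produce
$$
q^\star=\alpha\,p-(\alpha-1)\,u. \tag{1}
$$
This is a distribution only if $p\ge(1-1/\alpha)u$. In words, every image that is plausible under some class must also be plausible under the guided class. Distinguishable classes do not have this property.

Training can still come to rest, because the loss only evaluates the field at generated samples. This leads to our question: *what does guided drifting learn when its target does not exist?*

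A natural guess is that it learns a truncation of (1). For the Gaussian kernel this guess is wrong. On generic mixture data with a sufficiently narrow class, every equilibrium is a **finite set of points**, in every dimension and for arbitrarily weak guidance. A continuous generator with zero loss therefore ignores its noise. We also find the exact order of the number of points, which is $\log^d\frac1{\alpha-1}$ as $\alpha\downarrow1$.

For the Laplacian kernel, the default in [1], the answer depends on the dimension. On the line, truncation gives an equilibrium once an atom is added at each end. In high dimension, every equilibrium on a bounded domain misses almost all of the class, if the class has a reasonably bounded density.

## 2 Related Work

**Theory of Drifting Models.** A field that vanishes everywhere identifies the target. This is proved for the Gaussian kernel in [1], and for a family containing the Laplacian kernel in [2]. For the Gaussian kernel, vanishing on an open set suffices [3]. Convergence rates are studied in [4]. These results concern a target that is a probability distribution. In our setting the field cannot vanish everywhere, and the problem is to describe where it does vanish.

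**Guidance.** Classifier-free guidance originates in diffusion models [5]. Han et al. [6] observe in a two-dimensional experiment that guidance through mixed negatives scatters samples away from the modes, and they propose to guide the velocity instead. To our knowledge, the equilibria of the original rule have not been determined when (1) is signed.

**Truncated Targets.** AdaGAN [7] minimizes an $f$-divergence between $p$ and a mixture with one fixed component $u$. The optimal free component is proportional to $(\lambda p-\gamma u)_+$ for suitable constants. This is the guess described above.

**Discrete Solutions of Gaussian Problems.** Analyticity forces discreteness for amplitude-constrained channel inputs on the line [8]. Polyanskiy and Wu [9] use Jensen's formula to give a logarithmic bound on the atoms of the nonparametric maximum likelihood estimator. Han, Shen and Wu [10] extend this to all dimensions, using a high-probability lower bound on a gradient over an entire complex sphere. Améndola and Rodriguez [11] show that a finite Gaussian mixture has finitely many modes.

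We share the strategy of counting complex zeros with [9, 10]. Our field, however, contains an arbitrary unknown measure, which leaves us with no lower bound near the imaginary directions. We count zeros using only part of the boundary, in the spirit of Oka's inequality for currents [12]. We also adapt an argument from the theory of multiplicity operators [13], and the trigonometric moment method of [14].

## 3 Equilibria of Guided Drifting

We study the population field in a single space and at a single temperature. The longer proofs are in the appendices.

### 3.1 Guidance at Training Time

For a kernel $k$ and a distribution $\mu$ on $\mathbb R^d$, let
$$
Z_\mu(x)=\int k(x,y)\,\mu(dy),\qquad 
M_\mu(x)=\frac1{Z_\mu(x)}\int k(x,y)(y-x)\,\mu(dy).
$$
Put $\gamma=1-1/\alpha\in(0,1)$. For a generated distribution $q$, the negatives, the field and the loss value of [1] are
$$
\tilde q=(1-\gamma)q+\gamma u,\qquad V_q=M_p-M_{\tilde q},\qquad \mathcal L(q)=\int|V_q|^2\,dq. \tag{2}
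$$
We call $q$ an **equilibrium** if $\mathcal L(q)=0$. By continuity, this means that $V_q=0$ on the support of $q$. We write $B_R$ for the closed ball of radius $R$ about the origin, and set
$$
L=1+\log\frac1\gamma=1+\log\frac{\alpha}{\alpha-1}.
$$

### 3.2 The Gaussian Kernel

Let $k(x,y)=e^{-|x-y|^2/2}$. Other bandwidths follow by rescaling. In this case
$$
V_q=\nabla\log(Z_p/Z_{\tilde q}). \tag{3}
$$
Known identifiability already rules out truncation.

**Proposition 3.1.** *If $q^\star$ is not a probability distribution, every equilibrium is supported on a Lebesgue-null set.*

*Proof.* The field is real-analytic. If its zero set has positive measure, it vanishes everywhere. Then $\tilde q=p$ by Gaussian identifiability [1], so $q=q^\star$. ∎

This still allows curves and hypersurfaces. Our main result excludes them.

**Ground states.** We call $q$ a *ground state* if it is supported on the global maximizers of $Z_p/Z_{\tilde q}$. By (3), a ground state is an equilibrium. Intuitively, samples climb this ratio, and in a ground state no sample could gain by jumping elsewhere. If $q^\star$ is a distribution, it is a ground state.

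**Data.** Let $I,J$ be disjoint, nonempty, finite index sets. Consider distributions
$$
p=\sum_{j\in I}a_j\,\mathcal N(\mu_j,\Sigma_j),\qquad 
u=\omega p+u_0,\qquad u_0=\sum_{j\in J}a_j\,\mathcal N(\mu_j,\Sigma_j), \tag{4}
$$
where $a_j>0$, $\Sigma_j\succ0$ and $\omega\in[0,1)$. For a unit vector $v$, define
$$
\kappa_I(v)=\min_{j\in I}v^\top(\mathrm{Id}+\Sigma_j)^{-1}v,
$$
and define $\kappa_J$ likewise. The class is **narrow** if $\kappa_J<\kappa_I$ on the unit sphere. It is **strongly narrow** if $\kappa_J<\kappa_I^2$ there, which implies narrowness because $\kappa_I<1$.

Both conditions are open. For example, suppose $\Sigma_j\preceq s\,\mathrm{Id}$ for all $j\in I$. One component of $u_0$ with $\Sigma_j\succ s\,\mathrm{Id}$ makes the class narrow. One with $\Sigma_j\succ(2s+s^2)\mathrm{Id}$ makes it strongly narrow.

**Theorem 3.2 (Finitely many outputs).** *Let $|J|\ge2d-1$. For almost every choice of covariances, almost every choice of means, and all weights in (4), there are $c,C>0$ such that the following hold for every $\alpha>1$.*

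*(a) If $R\ge1$ and $q$ is any distribution on $B_R$, then $V_q$ has at most $C(R^2+L)^d$ zeros in $B_R$.*

*(b) If the class is narrow, ground states exist, and every ground state satisfies*
$$
c\,L^d\le\#\operatorname{supp}q\le C\,L^d .
$$
*As $\alpha\downarrow1$, ground states converge weakly to $p$.*

*(c) If the class is strongly narrow, every equilibrium on $\mathbb R^d$ has at most $CL^d$ support points. Moreover, any sequence with $\mathcal L(q_n)\to0$ is tight, and all its limit points are equilibria.*

Two effects combine here. First, the unconditional negatives dominate the tails and confine the samples to a ball of radius $O(\sqrt L)$. Second, the transform of a confined $q$ grows only exponentially in complex space, while that of the data grows like $e^{c|z|^2}$ in many directions. The generator therefore cannot cancel the data along a curve.

**Corollary 3.3.** *In the setting of Theorem 3.2(c), a continuous generator with Gaussian input and zero loss is constant, for every $\alpha>1$.*

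*Proof.* Its range is connected and is contained in the finite set $\operatorname{supp}q$. ∎

**Genericity is needed.** Let $d\ge2$, let the class be narrow, and let all components be centered and isotropic. The existence proof in Appendix B, restricted to rotation-invariant distributions, gives an invariant ground state. For small $\gamma$ it is close to $p$, so it is not $\delta_0$. Its support then contains a sphere.

### 3.3 The Laplacian Kernel

Now let $k(x,y)=e^{-|x-y|/\tau}$. This kernel is not analytic, so the field can vanish on an interval without vanishing everywhere.

**Proposition 3.4 (Truncation on the line).** *Let $d=1$, and let the data be as in (4) with a narrow class. For all sufficiently small $\gamma>0$, there is an equilibrium of the form*
$$
(1-\gamma)\,q=(\lambda p-\gamma u)\,\mathbf 1_{[a,b]}+m_a\delta_a+m_b\delta_b,\qquad m_a,m_b>0. \tag{5}
$$
*These equilibria converge to $p$ in total variation as $\gamma\to0$.*

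This behavior does not survive in high dimension. We put all distributions on the unit ball and keep $\tau$ fixed. This scaling mirrors the feature normalization of [1], which makes the temperature a fixed fraction of the typical distance.

Call the guidance **$\delta$-infeasible** if there are a unit vector $v$ and a $1$-Lipschitz function $\varphi:\mathbb R\to[0,\infty)$ with
$$
\int\varphi(v\cdot y)\,(\gamma u-p)(dy)\ge\delta .
$$
For example, suppose $p$ lies in a half-space and $u$ has mass $m$ at distance at least $g$ from it. Then one can take $\delta=\gamma mg$.

**Theorem 3.5 (Collapse in high dimension).** *For all $\tau,\delta,\varepsilon>0$ there is $d_0$ with the following property. Let $d\ge d_0$, let $p,u,q$ be any distributions on $B_1\subset\mathbb R^d$, and let the guidance be $\delta$-infeasible. Then*
$$
\operatorname{vol}\{x\in B_1:V_q(x)=0\}\le\varepsilon^d\operatorname{vol}(B_1).
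$$

No genericity or smoothness is assumed. Suppose the density of $p$ is at most $K^d$ times the uniform density, and take $\varepsilon=1/(2K)$. Then every equilibrium on $B_1$ has $p(\operatorname{supp}q)\le2^{-d}$. Its total variation distance from $p$ is at least $1-2^{-d}$.

## 4 Discussion and Conclusion

When the extrapolated target is signed, guidance changes the kind of distribution that drifting can settle on. With the Gaussian kernel, a smooth class is replaced by polylogarithmically many points, even where the target (1) is positive. With the Laplacian kernel, a nearly correct density survives on the line but not in high dimension.

These results describe zero-loss and vanishing-loss states of the population objective. We do not prove that training reaches them. We also do not analyze mini-batches, the second softmax of [1], or sums over features and temperatures. The constants in Theorem 3.2 depend on the data and the dimension, and $d_0$ in Theorem 3.5 is not explicit. We do not know whether the condition $|J|\ge2d-1$ can be removed.

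## Appendix A. Counting the Zeros of the Gaussian Field

This appendix proves Theorem 3.2(a). In Appendices A and B, the constants $c,C>0$ depend only on the data and may change from line to line.

For a finite measure $\mu$, define the entire function
$$
\hat\mu(z)=\int e^{z\cdot y-|y|^2/2}\mu(dy),\qquad z\in\mathbb C^d .
$$
For real $x$ we have $Z_\mu(x)=e^{-|x|^2/2}\hat\mu(x)$. A Gaussian integral gives $\hat p=\sum_Ia_j'e^{Q_j}$ and $\hat u_0=\sum_Ja'_je^{Q_j}$, where $a_j'>0$ and
$$
Q_j(z)=\tfrac12z^\top A_jz+b_j\cdot z,\qquad A_j=\mathrm{Id}-(\mathrm{Id}+\Sigma_j)^{-1}\succ0,\qquad b_j=(\mathrm{Id}+\Sigma_j)^{-1}\mu_j .
$$
This change of parameters preserves null sets.

Write $Df=(f,\nabla f)\in\mathbb C^{d+1}$. Let $W[f,g]=Df\wedge Dg$ be the vector of all $2\times2$ minors of this pair. By (3), every zero of $V_q$ is a zero of
$$
G_q=W[\hat p,\hat{\tilde q}]=(1-\gamma)\,W[\hat p,\hat q]+\gamma\,W[\hat p,\hat u_0]. \tag{6}
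$$
We first study the second term, which does not involve $q$.

### A.1 Generic Means Give Isolated Zeros

**Lemma A.1.** *Fix the matrices $A_j$. For almost every real $b=(b_j)$, the following holds for all nonzero $s\in\mathbb C^I$ and $t\in\mathbb C^J$. If $f=\sum_Is_je^{Q_j}$ and $g=\sum_Jt_je^{Q_j}$, then all zeros of $W[f,g]$ in $\mathbb C^d$ are isolated.*

*Proof.* There are finitely many subsets of $I$ and $J$, so we may assume that all coefficients are nonzero. Let $X$ be the analytic set of tuples $(s,t,b,z)$, with $b$ complex, at which $W[f,g](z)=0$.

Write $X$ as a countable union of connected complex manifolds, on each of which the projections to $(s,t,b)$ and to $b$ have constant rank. This is done by removing singular and lower-rank loci and inducting on dimension. Call a piece *bad* if its fibers over $(s,t,b)$ have positive dimension. A zero set with a non-isolated point is uncountable, so it meets a bad piece.

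It suffices to show that no bad piece submerses onto $b$-space. The images of the bad pieces are then countable unions of complex submanifolds of positive codimension, which meet the real subspace in a null set.

Suppose a bad piece does submerse. The rank theorem gives holomorphic maps $s(b)$, $t(b)$ and $z(b,\xi)$, on the product of a ball and a disc, that parametrize points of $X$ and satisfy $\partial_\xi z\ne0$. We evaluate all functions along this family.

First assume that neither $Df$ nor $Dg$ vanishes identically. After shrinking the domain,
$$
g=\lambda f,\qquad \nabla g=\lambda\nabla f,
$$
where $\lambda(b,\xi)$ is holomorphic and nowhere zero. Differentiating the first identity in $\xi$ and using the second gives $f\,\partial_\xi\lambda=0$. Hence either $f\equiv0$ along the family, or $\lambda$ does not depend on $\xi$.

Fix $b$. Let $E$ be the finite-dimensional space of functions of $\xi$ spanned by $\lambda e^{Q_j}$ for $j\in I$ and $e^{Q_j}$ for $j\in J$. Differentiate $g-\lambda f=0$ with respect to the $m$-th coordinate of $b_j$. There are four kinds of terms:

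- The terms containing derivatives of $z$ cancel, since $\nabla g=\lambda\nabla f$.
- The terms containing derivatives of $s$ and $t$ lie in $E$.
- The term containing the derivative of $\lambda$ is zero or a constant multiple of $\lambda f$, so it lies in $E$.
- The remaining term is $z_m$ times a nonzero multiple of the $j$-th generator of $E$.

Thus $z_mE\subset E$. Multiplication by $z_m$ has an eigenvector in $E\neq0$, so $z_m$ is constant in $\xi$. This holds for every $m$, contradicting $\partial_\xi z\ne0$.

If $Df\equiv0$, differentiate $f=0$ instead, with $E$ spanned by $e^{Q_j}$ for $j\in I$. The same contradiction follows. The case $Dg\equiv0$ is symmetric. ∎

### A.2 A Uniform Lower Bound

Fix $b$ as in Lemma A.1. Consider the following function of $\zeta\in\mathbb C^d$:
$$
W_{z,s,t}(\zeta)=W\Big[\sum_Is_je^{Q_j(z+\zeta)-Q_j(z)},\ \sum_Jt_je^{Q_j(z+\zeta)-Q_j(z)}\Big].
$$

**Lemma A.2.** *There is $K$ such that, for every $z\in\mathbb C^d$ and all unit vectors $s,t$, some open polydisc centered at $0$ and contained in $B_1$ has $|W_{z,s,t}|\ge(2+|z|)^{-K}$ on its whole boundary.*

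*Proof.* **Bounded multiplicity.** Let $\mathcal O$ be the ring of holomorphic germs at $\zeta=0$, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal generated by the components $W_\nu$ of $W_{z,s,t}$. By Nakayama's lemma, $\dim\mathcal O/(\mathcal I+\mathfrak m^n)$ increases strictly with $n$ until it equals $\dim\mathcal O/\mathcal I$. Therefore
$$
Y_n:=\{(z,s,t):\dim\mathcal O/\mathcal I>n\}=\{(z,s,t):\dim\mathcal O/(\mathcal I+\mathfrak m^{n+1})>n\}.
$$
The last condition is a rank condition on Taylor coefficients, and these are polynomials in $(z,s,t)$. So the $Y_n$ form a decreasing sequence of algebraic sets, which stabilizes at some $N\ge1$. By Lemma A.1, $\dim\mathcal O/\mathcal I$ is finite when $s,t\ne0$. It is therefore at most $N$.

**Elimination.** We now follow an idea of [13]. Let $\mathcal P$ be the space of polynomials of degree at most $N$, with the Euclidean norm on coefficients. The linear map
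$$
(h_\nu)\longmapsto\sum_\nu h_\nu W_\nu \bmod \mathfrak m^{N+1},\qquad h_\nu\in\mathcal P,
$$
has rank at least $\ell=\dim\mathcal P-N$. Its $\ell$-th largest singular value $\sigma$ is positive, continuous and semialgebraic on the closed set $\{(z,s,t):|s|=|t|=1\}$. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth [15, Prop. 2.6.2]. Hence $1/\sigma$ is at most a fixed power of $2+|z|$.

For each coordinate $m$, the span of $1,\zeta_m,\dots,\zeta_m^N$ meets the span of the first $\ell$ left singular vectors nontrivially. So some univariate polynomial $P_m(\zeta_m)$ of norm one is the image of a tuple $(h_\nu)$ of norm at most $1/\sigma$.

The difference $P_m-\sum h_\nu W_\nu$ vanishes to order $N+1$ at $0$. On $|\zeta|\le(2+|z|)^{-1}$ it is bounded by a fixed power of $2+|z|$. The Schwarz lemma gives
$$
|P_m(\zeta_m)|\le H\big(|W_{z,s,t}(\zeta)|+|\zeta|^{N+1}\big)\quad\text{for }|\zeta|\le1/H, \tag{7}
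$$
where $H$ is another fixed power of $2+|z|$.

**Choice of polydisc.** For $r\in(0,1)$, choose $r_m\in[r/2,r]$ at distance at least $r/(4N+4)$ from the modulus of every root of $P_m$. On $|\zeta_m|=r_m$, each root $w$ satisfies
$$
|\zeta_m-w|\ge \frac{r(1+|w|)}{12N+12}.
$$
The norm of $P_m$ is at most the modulus of its leading coefficient times $\prod_w(1+|w|)$. Hence $|P_m|\ge cr^N$ on this circle.

At each boundary point of the polydisc with radii $(r_m)$, some coordinate has $|\zeta_m|=r_m$. If $\sqrt d\,r\le1/H$, then (7) gives
$$
|W_{z,s,t}(\zeta)|\ge cr^N/H-(\sqrt d\,r)^{N+1}.
$$
Take $r$ to be a sufficiently small constant multiple of $1/H$. ∎

### A.3 Counting with Part of the Boundary

We can show that the data term in (6) dominates only away from the closed cone
$$
\mathcal C=\{z\in\mathbb C^d:\operatorname{Re}z^\top A_jz\le0\text{ for all }j\in J\}.
$$
The next lemma gives a test function that lets us ignore this cone. We abbreviate plurisubharmonic to psh.

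**Lemma A.3.** *Let $|J|\ge2d-1$. For almost every $(A_j)_{j\in J}$, there is a smooth, compactly supported $\theta\ge0$ on $\mathbb C^d$ with $\theta(0)=2$ that is psh outside a compact set $\mathcal K$ disjoint from $\mathcal C$.*

*Proof.* Pairs of real unit vectors $(v,v')$ form a manifold of dimension $2d-2$. For each pair, the equations $v^\top A_jv'=0$, $j\in J$, are $|J|$ independent linear conditions on the symmetric matrices. Since $|J|>2d-2$, for almost every tuple no pair solves all of them. Fix such a tuple.

Let $P(z)=\sum_Jz^\top A_jz$, so that $\operatorname{Re}P\le0$ on $\mathcal C$. Suppose $z=x+iy\in\mathcal C$ and $P(z)=0$. Then
$$
0=\operatorname{Re}z^\top A_jz=(x-y)^\top A_j(x+y)\quad\text{for all }j\in J,
$$
so $y=\pm x$. Now $P(z)=\pm2i\sum_Jx^\top A_jx$, which forces $z=0$. By homogeneity, $\mathcal C\cap\{|P|\le4\}$ is compact.

Choose a smooth, convex, nondecreasing $\chi$ that vanishes on $(-\infty,1/4]$ and has $\chi(1)=2$. Set
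$$
\theta_0=\chi\Big(\Big|\frac{e^{P}-1}{P}\Big|^2\Big).
$$
This function is smooth and psh, and $\theta_0(0)=2$. On $\mathcal C$ we have $|e^P-1|\le2$. So $\theta_0$ vanishes near every point of $\mathcal C\cap\{|P|>4\}$.

Obtain $\theta$ by multiplying $\theta_0$ with a nonnegative cutoff that equals one on an open ball $B'\supset\mathcal C\cap\{|P|\le4\}$. Take $\mathcal K=\operatorname{supp}\theta\setminus B'$. ∎

Fix a compact neighborhood $\mathcal K'$ of $\mathcal K$ that is disjoint from $\mathcal C$. Fix $\epsilon>0$ such that $\theta\ge1$ on $B_\epsilon$ and $\mathcal K'\cap B_{2\epsilon}=\emptyset$. Let $\mathcal B$ be an open ball containing $\operatorname{supp}\theta$ and $\mathcal K'+B_\epsilon$.

**Lemma A.4.** *Let $G$ be an entire vector-valued function and let $T\ge1$. Suppose $|G|\le e^T$ on $\mathcal B$. Suppose also that each $z\in\mathcal K'$ is the center of an open polydisc in $z+B_\epsilon$ on whose boundary $|G|\ge e^{-T}$. Then $G$ has at most $CT^d$ zeros in $B_\epsilon$.*

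*Proof.* We use three facts from [16, Ch. III, §§3, 4, 7], normalized so that $(dd^c\log|z|)^d=\delta_0$. Let $U$ be psh on a ball and locally bounded outside a finite set.

1. The currents $(dd^cU)^n=dd^c\big(U(dd^cU)^{n-1}\big)$, $n\le d$, are well defined, closed and positive.
2. If $U\le\log|z-x|+O(1)$ near $x$, then $(dd^cU)^d$ has mass at least one at $x$.
3. If $|U|\le T'$ on $\mathcal K'$, then $(dd^cU)^{d-1}$ has mass at most $C(T')^{d-1}$ on $\mathcal K$. This is the Chern–Levine–Nirenberg inequality.

Let $x_1,\dots,x_n$ be any distinct zeros of $G$ in $B_\epsilon$. We do not assume that they are isolated. Put
$$
U_0=\tfrac12\log\Big(|G|^2+\eta\prod_{i=1}^n|z-x_i|^2\Big)-T-1,
$$
with $\eta>0$ so small that $U_0\le0$ on $\mathcal B$. The argument of the logarithm is a sum of squared moduli of holomorphic functions, so $U_0$ is psh. It is smooth away from the $x_i$, and $U_0\le\log|z-x_i|+O(1)$ near $x_i$.

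Cover $\mathcal K'$ by finitely many of the polydiscs, with union $\Omega$. On $\partial\Omega$ we have $U_0\ge-2T-1$. Define $U=\max(U_0,-2T-2)$ in $\Omega$, and $U=U_0$ elsewhere. The two definitions agree near $\partial\Omega$, so $U$ is psh. Also $U=U_0$ near each $x_i$, and $|U|\le2T+2$ on $\mathcal K'$.

We have $U\le0$ on $\mathcal B$, and $dd^c\theta\ge0$ outside $\mathcal K$. The three facts give
$$
n\le\int\theta\,(dd^cU)^d=\int U\,dd^c\theta\wedge(dd^cU)^{d-1}\le C\int_{\mathcal K}|U|\,dd^c|z|^2\wedge(dd^cU)^{d-1}\le CT^d. \qquad∎
$$

### A.4 Proof of Theorem 3.2(a)

Take covariances as in Lemma A.3 and means as in Lemma A.1. Let $r=C_0(R+\sqrt L)$, where $C_0$ is a large constant. We apply Lemma A.4 to $G(z)=G_q(rz)$.

Every distribution satisfies $|D\hat\mu(z)|\le Ce^{|z|^2}$. Hence $|G|\le e^{Cr^2}$ on $\mathcal B$.

Let $z\in r\mathcal K'$. Put $s_j=a_j'e^{Q_j(z)}$ for $j\in I$, and $t_j=a_j'e^{Q_j(z)}$ for $j\in J$. Since $\mathcal K'$ is compact and disjoint from $\mathcal C$, for large $r$ we have
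$$
|t|\ge e^{cr^2},\qquad |s|\ge e^{-Cr^2}.
$$
For $|\zeta|\le1$ we have $|D\hat p(z+\zeta)|\le|s|e^{Cr}$. Because $q$ is supported in $B_R$, we also have $|D\hat q(z+\zeta)|\le2e^{R|z+\zeta|}$.

Apply Lemma A.2 to $s/|s|$ and $t/|t|$. On the boundary of the resulting polydisc, (6) gives
$$
|G_q(z+\zeta)|\ge|s|\Big(\gamma\,e^{cr^2}(Cr)^{-K}-e^{CRr}\Big).
$$
Here $\gamma\ge e^{-r^2/C_0^2}$ and $R\le r/C_0$. For large $C_0$ the bracket is at least one, so $|G_q|\ge e^{-Cr^2}$ on this boundary.

For large $C_0$ we also have $1/r\le\epsilon$ and $R\le\epsilon r$. Lemma A.4 applies with $T=Cr^2$. It bounds the number of zeros of $G_q$ in $B_R$ by $Cr^{2d}\le C(R^2+L)^d$. ∎

## Appendix B. Confinement and Ground States

Only the appeals to Theorem 3.2(a) in this appendix use genericity. For $x=|x|v$, the explicit form of a smoothed Gaussian mixture gives
$$
\begin{aligned}
-2\log Z_u(x)&\le\kappa_J(v)|x|^2+C(1+|x|),\\
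-2\log Z_p(x)&\ge\kappa_I(v)|x|^2-C(1+|x|),\\
|M_p(x)|&\ge\kappa_I(v)|x|-C .
\end{aligned} \tag{8}
$$
For the last line, note that $M_p(x)$ is a convex combination of the vectors $(\mathrm{Id}+\Sigma_j)^{-1}(\mu_j-x)$, $j\in I$, and take the inner product with $-v$.

### B.1 Proof of Theorem 3.2(c)

We use a standard inequality from empirical Bayes theory [17]. Let $\mu_x(dy)=k(x,y)\mu(dy)/Z_\mu(x)$. Jensen's inequality gives
$$
|M_\mu(x)|^2\le\int|y-x|^2d\mu_x\le2\log\int e^{|y-x|^2/2}d\mu_x=-2\log Z_\mu(x).
$$
Since $Z_{\tilde q}\ge\gamma Z_u$, it follows from (8) that $|M_{\tilde q}(x)|\le\sqrt{\kappa_J(v)}\,|x|+C\sqrt L$. Strong narrowness and compactness of the sphere now give
$$
|V_q(x)|\ge c|x|-C\sqrt L\quad\text{for every }q\text{ and }x. \tag{9}
$$
Every equilibrium therefore lies in a ball of radius $C\sqrt L$, and part (a) bounds its support.

If $\mathcal L(q_n)\to0$, then (9) shows that the mass of $q_n$ outside a fixed ball tends to zero. So the sequence is tight. Along a subsequence with $q_n\to q$ weakly, $V_{q_n}\to V_q$ locally uniformly. Hence $\int\phi|V_q|^2dq=0$ for every continuous $\phi\ge0$ with compact support, and $q$ is an equilibrium. ∎

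### B.2 Proof of Theorem 3.2(b)

**Existence and upper bound.** By narrowness and (8), every $q$ satisfies
$$
\frac{Z_p(x)}{Z_{\tilde q}(x)}\le\frac{Z_p(x)}{\gamma Z_u(x)}\le Ce^{L-c|x|^2},\qquad \frac{Z_p(0)}{Z_{\tilde q}(0)}\ge Z_p(0).
$$
The maximizers of the ratio thus form a nonempty compact subset of $B_R$, where $R=C\sqrt L$ does not depend on $q$.

Map each distribution $q$ on $B_R$ to the set of distributions supported on these maximizers. This correspondence has nonempty convex values and a closed graph in the weak topology. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which is a ground state. Every ground state lies in $B_R$, so part (a) gives the upper bound.

**Distance to the class.** Write $\langle\mu,\nu\rangle=\iint k\,d\mu\,d\nu$, and let $\|\cdot\|$ be the associated norm. Every distribution has norm at most one. Let $q$ be a ground state, and put
$$
\lambda=\min_x\frac{Z_{\tilde q}(x)}{Z_p(x)}>0,\qquad \nu=(1-\gamma)q-\lambda p .
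$$
The function $Z_{\nu+\gamma u}=Z_{\tilde q}-\lambda Z_p$ is nonnegative and vanishes on $\operatorname{supp}q$. Integrating it against $\nu$ gives $\langle\nu+\gamma u,\nu\rangle\le0$. By Cauchy–Schwarz,
$$
\|\nu\|\le\gamma. \tag{10}
$$

The function $\phi(y)=e^{-|y|^2/(2L^2)}$ equals $L^dZ_\mu(y)$ for $\mu=\mathcal N(0,(L^2-1)\mathrm{Id})$. Thus $|\int\phi\,d\nu|\le L^d\gamma$, which tends to zero with $\gamma$. Also $\int\phi\,dp\to1$, and $\int\phi\,dq\to1$ because $q$ lies in $B_{C\sqrt L}$.

It follows that $\lambda\to1$ and $\|q-p\|\to0$, uniformly over ground states. The Gaussian kernel norm metrizes weak convergence of probability distributions, so $q\to p$ weakly.

**Lower bound.** We may assume that $\gamma$ is small, so that $\lambda\ge1/2$. For the remaining $\gamma$, the number $L$ is bounded and the claim follows by decreasing $c$.

For a multi-index $\beta$, let $\nu_\beta=\int y^\beta e^{-|y|^2/2}d\nu$. Then $\|\nu\|^2=\sum\nu_\beta^2/\beta!$ and $\hat\nu(z)=\sum\nu_\beta z^\beta/\beta!$. Cauchy–Schwarz and (10) give
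$$
|\hat\nu(z)|\le\gamma e^{|z|^2/2}. \tag{11}
$$

Let $n$ be the least integer with $n^d>\#\operatorname{supp}q$. By linear algebra, there is a trigonometric polynomial
$$
h(y)=\sum_{m\in\{0,\dots,n-1\}^d}h_m\,e^{im\cdot y/\sqrt n},\qquad \sum_m|h_m|^2=1,
$$
that vanishes on $\operatorname{supp}q$. Expanding $|h|^2$ and using (11),
$$
\lambda\int|h|^2e^{-|y|^2/2}dp=\Big|\int|h|^2e^{-|y|^2/2}d\nu\Big|\le\gamma\,n^de^{dn/2}.
$$
On the cube $[-\pi\sqrt n,\pi\sqrt n]^d$, the density of $e^{-|y|^2/2}p$ is at least $e^{-Cn}$. Parseval's identity on this cube bounds the left side below by $e^{-Cn}$. Hence $n\ge cL$. For small $\gamma$ this gives $\#\operatorname{supp}q\ge(n-1)^d\ge cL^d$. ∎

## Appendix C. Derivations for the Laplacian Kernel

### C.1 Proof of Proposition 3.4

Rescale so that $\tau=1$. Narrowness says that the largest variances $s_I,s_J$ in the two groups satisfy $s_I<s_J$. As $|y|\to\infty$,
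$$
\big(\log(u_0/p)\big)'(y)=(s_I^{-1}-s_J^{-1})\,y+O(1).
$$
So $u/p$ is eventually strictly monotone and tends to infinity in each direction.

Let $\lambda\in[1/2,2]$ and $\nu=\lambda p-\gamma u$. For small $\gamma$, the density $\nu$ is positive on an interval $(a_0,b_0)\ni0$ and negative outside its closure. As $\gamma\to0$, this interval exhausts the line, uniformly in $\lambda$. Define
$$
H(x)=\int_x^\infty(y-x)e^{-y}\nu(y)\,dy .
$$
Then $H(b_0)<0$, and $H''(x)=e^{-x}\nu(x)>0$ on $(a_0,b_0)$. For each fixed $x$, we have $H(x)>0$ when $\gamma$ is small.

Therefore $H$ has a unique zero $b\in(0,b_0)$, and $H'(b)<0$. This zero is continuous in $\lambda$ and tends to infinity uniformly as $\gamma\to0$. Put
$$
m_b=-e^bH'(b)=\int_b^\infty e^{b-y}\nu(y)\,dy,\qquad 0<m_b\le2\,p([b,\infty)).
$$
The signed measure $m_b\delta_b-\nu\mathbf 1_{(b,\infty)}$ annihilates both $e^{-y}$ and $(y-b)e^{-y}$. For every $x\le b$, it therefore annihilates $k(x,y)$ and $(y-x)k(x,y)$. Define $a$ and $m_a$ by reflection.

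The mass of the right side of (5) is continuous in $\lambda$ and equals $\lambda+o(1)$ uniformly. So some $\lambda=1+o(1)$ makes it equal to $1-\gamma$, and (5) defines a distribution $q$.

Now $\tilde q-\lambda p$ is the sum of the two signed measures just constructed. Hence $M_{\tilde q}=M_p$ on $[a,b]$, and $q$ is an equilibrium. Convergence in total variation follows from $\lambda\to1$, $a\to-\infty$, $b\to\infty$ and $m_a,m_b\to0$. ∎

### C.2 Proof of Theorem 3.5

Suppose the claim fails along a sequence $d\to\infty$. Let $E\subset B_1$ be the zero set, so that $\operatorname{vol}E>\varepsilon^d\operatorname{vol}B_1$. Let $v$ and $\varphi$ witness infeasibility. Since $\varphi\ge0$,
$$
\int\varphi(v\cdot y)\,(\tilde q-p)(dy)\ge\delta .
$$
So the laws of $v\cdot y$ under $p$ and $\tilde q$ are at Wasserstein-1 distance at least $\delta$. We will show that this distance tends to zero along a subsequence.

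**A point of high-order vanishing.** The function
$$
F(x)=\iint v\cdot(y-y')\,k(x,y)\,k(x,y')\,p(dy)\,\tilde q(dy')=Z_p(x)Z_{\tilde q}(x)\;v\cdot V_q(x)
$$
vanishes on $E$. Let $N=\lfloor d/2\rfloor$. Derivatives of $e^{-|x|/\tau}$ of order $n\ge1$ are $O(|x|^{1-n})$ near the origin. So this function belongs to $W^{N,2}(\mathbb R^d)$, as do its convolutions with finite signed measures.

Hence $F\in W^{N,1}$, and its derivatives are given almost everywhere by the Leibniz rule and differentiation under the integral. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Iterating, all derivatives of $F$ of order at most $N$ vanish almost everywhere on $E$.

Let $\mu=(p+\tilde q)/2$. By rearrangement, for each $y$ the average of $|y-x|^{-N}$ over $x\in E$ is at most $\frac d{d-N}\varepsilon^{-N}\le2\varepsilon^{-N}$. We can therefore choose $x_d\in E$ at which the integral formulas for all these derivatives vanish and $\int|y-x_d|^{-N}d\mu\le2\varepsilon^{-N}$. The inequalities of Jensen and Markov give
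$$
\int|y-x_d|^{-n}d\mu\le2\varepsilon^{-n}\quad(n\le N),\qquad \mu\big(|y-x_d|<\varepsilon/2\big)\le2^{1-N}. \tag{12}
$$

**Passage to the limit.** Choose a unit vector $v'$ orthogonal to $v$ and $x_d$, with $\int(v'\cdot y)^2d\mu\le1/(d-2)$. Set
$$
Y=v\cdot(y-x_d),\qquad X=v'\cdot(y-x_d),\qquad S=|y-x_d| .
$$
Along a subsequence, the laws of the bounded triple $(Y,X,S)$ under $p$ and $\tilde q$ converge weakly to some $\bar p$ and $\bar q$. Under both limits, $X=0$ and $S\ge\max(|Y|,\varepsilon/2)$.

Fix $\beta\in(-1,1)$. Along the line $x=x_d+t\big(\beta v+\sqrt{1-\beta^2}\,v'\big)$, the kernel equals
$$
k_t=\exp\Big(-\tfrac1\tau\sqrt{S^2-2t\big(\beta Y+\sqrt{1-\beta^2}\,X\big)+t^2}\Big).
$$
Its $n$-th derivative at $t=0$ is continuous on $\{S>0\}$ and bounded by $C_nS^{-n}$, with $C_n$ independent of $d$. By (12), these derivatives are uniformly integrable. Consequently, every derivative at $t=0$ of
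$$
\bar F(t)=\mathbb E_{\bar p}[Yk_t]\;\mathbb E_{\bar q}[k_t]-\mathbb E_{\bar p}[k_t]\;\mathbb E_{\bar q}[Yk_t]
$$
is a limit of the vanishing derivatives of $F$ at $x_d$, and so is zero.

Under the limit laws, the expression inside the square root is at least $(1-\beta^2)\varepsilon^2/4$ for all real $t$. So $\bar F$ is real-analytic on $\mathbb R$, and hence $\bar F\equiv0$.

**Identification.** As $t\to\infty$, we have $e^{t/\tau}k_t\to e^{\beta Y/\tau}$ uniformly on the supports of the limit laws. Therefore
$$
\frac{\mathbb E_{\bar p}[Ye^{\beta Y/\tau}]}{\mathbb E_{\bar p}[e^{\beta Y/\tau}]}=\frac{\mathbb E_{\bar q}[Ye^{\beta Y/\tau}]}{\mathbb E_{\bar q}[e^{\beta Y/\tau}]}\qquad\text{for all }|\beta|<1 .
$$
Integrating in $\beta$ shows that $Y$ has the same moment generating function near zero under $\bar p$ and $\bar q$. It thus has the same law under both. Since $Y$ is bounded, the Wasserstein-1 distance between its laws under $p$ and $\tilde q$ tends to zero along the subsequence. This contradicts the lower bound $\delta$. ∎
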